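# Isotonic Loss: A Convex Bound on Ranking Errors That Is Near-Optimal for Every Label Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lan, Ma and Li proved that the losses of Ranking SVM, RankBoost, RankNet and ListMLE bound (1−NDCG) and (1−MAP) from above, and they tightened the NDCG bounds by reweighting. We determine how far any convex bound can be tightened. We introduce the *isotonic loss*, an explicit convex upper bound obtained by pooling gains along rankings. Its infimum over the scores that produce a given ranking lies below the bounds in the main theorem of Chen et al. For binary labels, the factor by which this infimum can exceed the error is at most twice the best factor achievable by any convex upper bound. This holds separately for every label vector and every measure in a class that contains MAP, precision, AUC, and NDCG with an arbitrary discount. For graded labels, the number two is replaced by a constant that depends only on the gain values. In the worst case over lists of length $n$, the optimal factor is $(1+o(1))\ln^2 n/(2\ln\ln n)$ for NDCG, $(1+o(1))\ln n$ for MAP, and $\Theta(\min\{C,\sqrt n\})$ for NDCG truncated at $C\le n/2$. The isotonic loss attains all three. For NDCG and MAP, every reweighting of the four classical losses has worst-case factor $\Omega(n)$.

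## 1 Introduction

A learning-to-rank method assigns scores to objects and sorts them. The resulting list is judged by a measure such as NDCG or MAP. These measures are discontinuous in the scores, so training usually minimizes a convex loss instead.

Chen et al. [7] justified this practice for four standard methods. They placed a function of the ranking, their essential loss, between the ranking errors and the training losses. They also argued that tighter bounds should give better methods, and several further bounds have since been proposed [4, 6, 17]. These results are one-sided, and they leave open *how tight a convex upper bound can be, and which loss comes close to the limit*.

Two things make this question difficult. A convex loss is usually unbounded on the scores that produce a wrong ranking, so a fair comparison must grant it the most favourable such scores. A lower bound must then cover every convex function and every choice of scores, including choices that depend on the labels or treat equally labelled objects differently.

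Our approach is to cut each ranking into blocks by isotonic regression. The block averages of the gains define our loss. The same blocks give an obstruction for all other losses. If the labels are interleaved evenly within each block, the error stays close to that of a random shuffle of the block. Yet a convex combination of the scores of such interleavings reverses the labels in every block at once.

This gives three results.

- The isotonic loss yields a two-sided bound on the ranking error (Theorem 1), and it implies the four main inequalities of [7] with their constants (Theorem 2).
- For every label vector and every *concave* measure, its tightness is within a constant factor of the best convex bound. The constant is 2 for binary labels (Theorem 3). This is our main theorem.
- For NDCG and MAP it is asymptotically optimal in the worst case, including the leading constant (Theorem 4).

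## 2 Related work

We fix notation while recalling the losses, the measures and the known bounds.

### 2.1 Loss functions in learning to rank

Objects $1,\dots,n$ have labels $l(i)\in\{0,\dots,K-1\}$. A ranking $\pi$ places object $\pi(r)$ at position $r$. A score vector $f\in\mathbb R^n$ *induces* $\pi$ if $f_{\pi(1)}\ge\dots\ge f_{\pi(n)}$. The pairwise losses and the ListMLE loss are

$$L^p(f)=\sum_{l(i)>l(j)}\phi(f_i-f_j),\qquad L^l(f;y)=\sum_{s=1}^{n-1}\ln\sum_{i=s}^n e^{f_{y(i)}-f_{y(s)}} .$$

Here $y$ is any ranking by non-increasing label. The function $\phi(z)$ is $(1-z)_+$ for Ranking SVM, $e^{-z}$ for RankBoost, and $\log_2(1+e^{-z})$ for RankNet. The SLAM losses of Chaudhuri and Tewari [6] have the form

$$\sum_i v_i\max_{j:\,l(j)<l(i)}(1+f_j-f_i)_+,\qquad v_i\ge0 .$$

### 2.2 Ranking measures

Let $g_i=G(l(i))$, where $G\ge0$ is strictly increasing, and let $D\ge0$ be a non-increasing discount. NDCG is $\sum_r g_{\pi(r)}D(r)/N$, where $N$ is the maximum of the numerator. The *standard* discount is $D(r)=1/\log_2(1+r)$. NDCG@$C$ replaces it by zero for $r>C$.

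For MAP the labels are first reduced to two levels, and we take $g_i\in\{0,1\}$ and $K=2$. If the $m$ relevant objects occupy positions $r_1<\dots<r_m$, then MAP is $\frac1m\sum_i i/r_i$.

Normalization does not affect ratios, so we work with the errors

$$E(\pi)=N(1-\mathrm{NDCG})\qquad\text{and}\qquad E(\pi)=m(1-\mathrm{MAP}).$$

### 2.3 Previous bounds

The essential loss $L_\beta(\pi)$ of [7] is the minimum over $y$ of the total weight $\beta(s)$ of the steps $s$ at which some $y(i)$ with $i>s$ precedes $y(s)$ in $\pi$. The weights are $\beta(s)=g_{y(s)}D(s)$ for NDCG and $\beta(s)=1$ for MAP. The main result of [7] is that, if $f$ induces $\pi$,

$$E(\pi)\le L_\beta(\pi)\le b\,\min\{L^p(f),\ L^l(f;y)/\ln2\},\tag{1}$$

where $b=G(K-1)D(1)$ for NDCG and $b=1$ for MAP.

The closest later work is [6]. With objects indexed by non-increasing label, SLAM bounds $E$ when $v_s=(g_s-g_n)(D(s)-D(n))$ for NDCG, and when $v_s=1-s/(n-m+s)$, $s\le m$, for MAP. The MAP weights are shown there to be optimal within the SLAM family. Other one-sided bounds come from structured hinge losses [12, 18], LambdaLoss [17] and softmax cross entropy [4]. Do et al. [8] obtain tighter bounds by giving up convexity. Calibration [5, 15] and regret transfer between measures [14] concern excess risks, which is a different question. We know of no published result that identifies, even up to a constant, the tightest of all convex bounds on NDCG or MAP.

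Several of our ingredients are borrowed. The maximum over rankings in our loss follows margin rescaling [16]. Concave majorants are the classical description of isotonic regression [2], and for binary labels they correspond to the ROC convex hull [9]. Isotonic regression enters other ranking losses in [1, 3]. Kar et al. [11] average over relevant objects to tighten a bound on precision at the top. Comparing a convex loss with a discrete loss at representative points is the viewpoint of [10, 13].

## 3 Main results

We discard unused levels and assume that $K\ge2$ and that $E$ is not identically zero. Put $\gamma_k=G(k)-G(k-1)$, $\gamma=\min_k\gamma_k$ and $\Gamma=\sum_k\gamma_k$. For a vector $v$ and a set $T$, write $v(T)=\sum_{i\in T}v_i$.

### 3.1 Isotonic loss: ranking as a sequence of blocks

First, we make tightness precise.

**Definition 1.** Fix the labels. A *convex bound* is a convex function $L:\mathbb R^n\to\mathbb R$ such that $L(f)\ge E(\pi)$ whenever $f$ induces $\pi$. Its *essential loss* is

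$$\Lambda_L(\pi)=\inf\{L(f): f\text{ induces }\pi\}.$$

Its *gap* $\kappa(L)\in[1,\infty]$ is the least $\kappa$ such that $\Lambda_L\le\kappa E$, and is infinite if no finite $\kappa$ works. We write $\kappa^*$ for the infimum of the gaps of all convex bounds.

Thus $\Lambda_L$ is the largest function of the ranking alone that lies below $L$. Finite convex functions are continuous, so excluding tied scores would not change these notions.

Second, we describe the measures. Let $T_r(\pi)=\{\pi(1),\dots,\pi(r)\}$, and let $A_r$ be the sum of the $r$ largest gains. The *deficit* at cut $r\in\{1,\dots,n-1\}$ is

$$e_r(\pi)=A_r-g(T_r(\pi)).$$

If $m_k$ objects have label at least $k$, then

$$e_r=\sum_{k=1}^{K-1}\gamma_ke^k_r,\qquad e_r^k(\pi)=\min\{r,m_k\}-|\{i\in T_r(\pi):l(i)\ge k\}|.\tag{2}$$

Each $e_r^k$ is a non-negative integer, so a non-zero deficit is at least $\gamma$.

**Definition 2.** A measure is *concave* if its error is $E(\pi)=\sum_r\omega_r(e_r(\pi))$, where each $\omega_r$ is concave and non-decreasing on $[0,\infty)$ with $\omega_r(0)=0$. The $\omega_r$ may depend on the labels.

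By summation by parts, NDCG is concave with $\omega_r(e)=\Delta_re$ and $\Delta_r=D(r)-D(r+1)$. Suitable discounts give precision at a cutoff, rank-biased precision and AUC.

MAP is also concave. Write $1-i/r_i=\sum_{r=i}^{r_i-1}i/(r(r+1))$ and $\mu_r=\min\{r,m\}$. The indices with $i\le r<r_i$ are those with $\mu_r-e_r<i\le\mu_r$. Summing over them gives

$$\omega_r(e)=\Delta_r\,e\Big(1-\frac{e-1}{2\mu_r}\Big)\quad(0\le e\le\mu_r),\qquad \Delta_r=\frac{\mu_r}{r(r+1)}.\tag{3}$$

We extend $\omega_r$ as a constant beyond $\mu_r$. Note that $\omega_r(e)\ge\Delta_re/2$ for $e\le\mu_r$, that $\omega_r(e)\le\Delta_re$ for $e\ge1$, and that $\sum_r\Delta_r\le\sum_{i\le m}1/i\le1+\ln n$. From now on, all measures are concave.

Third, we construct the loss. For a ranking $\sigma$, take the least concave majorant of $r\mapsto g(T_r(\sigma))$ on $\{0,\dots,n\}$. Its maximal linear pieces divide $\sigma$ into *blocks*. Let $w_\sigma\in\mathbb R^n$ assign to each object the mean gain of its block. Then $w_\sigma$ is non-increasing along $\sigma$, and $w_\sigma(T_r(\sigma))\ge g(T_r(\sigma))$, with equality at the ends of blocks.

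**Definition 3.** The *isotonic loss* is

$$L^{\rm iso}(f)=\max_\sigma\big\{E(\sigma)+\langle w_\sigma-g,\ f\rangle\big\}.$$

We denote its essential loss by $\Lambda$.

The *pooled deficit* is $\delta_r(\sigma)=A_r-w_\sigma(T_r(\sigma))$. It is the mean of $e_r$ when each block of $\sigma$ is shuffled uniformly. In particular, if $\delta_r(\sigma)=0$, then $e_r=0$ for every rearrangement within the blocks, including $\sigma$ itself.

For example, if the gains along $\sigma$ are $(1,0,1,1,0)$, the pooled gains are $(1,\frac23,\frac23,\frac23,0)$. The deficits are $(0,1,1,0)$ and the pooled deficits are $(0,\frac13,\frac23,0)$.

Finally, for $s\ge0$ let

$$U_s(\sigma)=\sum_r\omega_r\big(\delta_r(\sigma)+s\,I_{\{\delta_r(\sigma)>0\}}\big),$$

and let $\tau(s)$ be the least constant such that $E(\sigma)\le\tau(s)U_s(\sigma)$ for all $\sigma$. It is finite. Indeed, if $U_s(\sigma)=0$, then every cut has $\delta_r(\sigma)=0$ or $\omega_r\equiv0$, so $E(\sigma)=0$.

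### 3.2 Isotonic loss: two-sided bound of measure-based ranking errors

**Lemma 1.** *For any ranking $\pi$ and any $c_1,\dots,c_{n-1}\ge0$, the vector $f=\sum_rc_r\mathbf 1_{T_r(\pi)}$ induces $\pi$, and*

$$\Lambda(\pi)\le L^{\rm iso}(f)\le\max_\sigma\Big\{E(\sigma)+\sum_rc_r\big(e_r(\pi)-\delta_r(\sigma)\big)\Big\}.$$

*Proof.* The vector $f$ is non-increasing along $\pi$. The set $T_r(\sigma)$ carries the $r$ largest entries of $w_\sigma$. Hence

$$\langle w_\sigma-g,\mathbf 1_{T_r(\pi)}\rangle\le w_\sigma(T_r(\sigma))-g(T_r(\pi))=e_r(\pi)-\delta_r(\sigma).$$

Multiply by $c_r$ and sum over $r$. □

**Theorem 1.** *The isotonic loss is a convex bound. For every $s\ge0$ and every $\pi$,*

$$E(\pi)\le\Lambda(\pi)\le(1+s/\gamma)\,\tau(s)\,E(\pi).$$

*Proof.* First, $L^{\rm iso}$ is a maximum of finitely many affine functions. If $f$ induces $\pi$, then

$$\langle w_\pi-g,f\rangle=\sum_{r<n}(f_{\pi(r)}-f_{\pi(r+1)})\,(w_\pi-g)(T_r(\pi))\ge0 .$$

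So the term $\sigma=\pi$ gives $L^{\rm iso}(f)\ge E(\pi)$.

Second, fix $\pi$ and write $e_r=e_r(\pi)$. We find $c'_r\ge0$ such that every value $\delta=\delta_r(\sigma)$ satisfies

$$\omega_r(\delta+sI_{\{\delta>0\}})\le(1+s/\gamma)\,\omega_r(e_r)+c_r'(\delta-e_r).\tag{4}$$

- If $e_r=0$, any sufficiently large $c'_r$ works, because $\delta$ takes finitely many values.
- If $e_r>0$, let $c'_r$ be a supergradient of $\omega_r$ at $e_r+s$. The left side of (4) is at most $\omega_r(e_r+s)+c'_r(\delta-e_r)$. By concavity $\omega_r(e_r+s)\le(1+s/e_r)\omega_r(e_r)$, and $e_r\ge\gamma$.

Sum (4) over $r$, multiply by $\tau(s)$, and apply Lemma 1 with $c_r=\tau(s)c'_r$. □

### 3.3 Isotonic loss: lower bound of existing loss functions

**Theorem 2.** *Let $f$ induce $\pi$.*

*(1) For NDCG with any discount, put $\alpha=-2D(1)\phi'(0)$ and $\alpha'=D(1)/\ln2$. Then*

$$\Lambda(\pi)\le L^{\rm iso}(\alpha f)\le\Gamma D(1)L^p(f),\qquad \Lambda(\pi)\le L^{\rm iso}(\alpha'f)\le\frac{\Gamma D(1)}{\ln2}L^l(f;y).$$

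*(2) For MAP, and for NDCG with two levels, $\Lambda(\pi)$ is at most $L_\beta(\pi)$ and at most the SLAM bound of Section 2.3 at $f$.*

*Proof.* (1) Fix $\sigma$, write $w=w_\sigma$, and let $T$ be a set of $r$ objects with the largest gains. Since $w(T)\le w(T_r(\sigma))$,

$$e_r(\sigma)\le\langle g-w,\ \mathbf 1_T-\mathbf 1_{T_r(\sigma)}\rangle\le\|g-w\|_1 .$$

Thus $E(\sigma)\le D(1)\|g-w\|_1$. For $i$ in a block $B$ we have $g_i-w_i=\frac1{|B|}\sum_{j\in B}(g_i-g_j)$. Consequently, for $c>0$ and $z_{ij}=f_i-f_j$,

$$E(\sigma)+\langle w-g,\,2cD(1)f\rangle\le D(1)\sum_B\frac2{|B|}\sum_{i,j\in B}(g_i-g_j)_+(1-cz_{ij}).$$

Let $J_i$ be the set of $j$ in the block of $i$ with $g_j<g_i$ and $cz_{ij}<1$, and let $q_i=|J_i|$. The right side is at most

$$\Gamma D(1)\sum_i\frac{2}{q_i+1}\sum_{j\in J_i}(1-cz_{ij}).\tag{5}$$

For the pairwise losses, take $c=-\phi'(0)$. Then $1-cz\le\phi(z)$, and $2/(q_i+1)\le1$ when $J_i$ is non-empty. So (5) is at most $\Gamma D(1)L^p(f)$.

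For ListMLE, take $c=1/(2\ln2)$. All objects of $J_i$ follow $i$ in $y$. By Jensen's inequality, the term of $L^l$ that belongs to $i$ is at least

$$\ln\Big(1+\sum_{j\in J_i}e^{-z_{ij}}\Big)\ge\ln(1+q_i)-\frac{\sum_{j\in J_i}z_{ij}}{q_i+1}\ge\frac{2\ln2}{q_i+1}\sum_{j\in J_i}(1-cz_{ij}).$$

The last step uses $\ln(1+q)\ge2q\ln2/(q+1)$, which is checked directly for $q=0,1,2$ and follows from $1+q\ge4$ for $q\ge3$. Summing over $i$ bounds (5) as required.

(2) Let $i_0$ be the position of the first irrelevant object in $\pi$. Apply Lemma 1 with a large weight at cut $i_0-1$ and zero weights elsewhere. If $i_0=1$, take all weights zero. Only rankings whose first $i_0-1$ objects are relevant can then attain the maximum. In any ranking, the $s$-th relevant object has position at most $n-m+s$. Therefore $\Lambda(\pi)\le\sum_{s=i_0}^mu_s$, where $u_s=\Gamma(D(s)-D(n-m+s))$ for NDCG and $u_s=1-s/(n-m+s)$ for MAP.

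Exactly $m-i_0+1$ relevant objects follow an irrelevant one in $\pi$. Each of them pays its weight in $L_\beta$, whatever $y$ is, and pays at least its weight in SLAM. On $1\le s\le m$, both weight sequences are non-increasing and at least $u_s$. So both losses are at least $\sum_{s=i_0}^mu_s$. □

### 3.4 Isotonic loss: near-optimality among all convex bounds

The next lemma shows that $\tau$ also limits every other convex bound. It assumes no symmetry of $L$.

**Lemma 2.** *Every convex bound $L$ satisfies $\tau\big((K-1)\Gamma\big)\le(K-1)\,\kappa(L)$.*

*Proof.* Assume that $\kappa=\kappa(L)$ is finite, and put $s=(K-1)\Gamma$. Fix a ranking $\sigma$, a number $\varepsilon>0$ and a threshold $k\in\{1,\dots,K-1\}$. A *class* is a non-empty set consisting of all objects with a given label in a given block of $\sigma$. It is *low* if its label is below $k$, and *high* otherwise.

First, we interleave the classes. Give the $i$-th member of a class of size $p$ the time $(i-1)/p$ if the class is low, and $i/p$ if it is high. Let $\pi$ keep the blocks of $\sigma$ in order and sort each block by time, breaking ties arbitrarily.

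Consider a cut $r$ inside a block with mean gain $\bar g$, and let $\theta$ be the time of $\pi(r)$. Suppose the block has $p_u$ objects of label $u$, of which $x_u$ lie above the cut. Then $|x_u-\theta p_u|\le1$. Since $\sum_up_u(\bar g-G(u))=0$,

$$e_r(\pi)-\delta_r(\sigma)=\sum_u(x_u-\theta p_u)(\bar g-G(u))\le\sum_u|\bar g-G(u)|\le s .$$

In the last sum, the two extreme labels contribute $\Gamma$ together, and every other label contributes at most $\Gamma$. At the ends of blocks, and wherever $\delta_r(\sigma)=0$, we have $e_r(\pi)=\delta_r(\sigma)$. Hence

$$E(\pi)\le U_s(\sigma).\tag{6}$$

Second, we compare class means. Let $H$ be the group of permutations of the objects that preserve every class. For $h\in H$, the ranking $h\circ\pi$ has the same error as $\pi$. Choose $f^h$ inducing it with $L(f^h)\le\kappa E(\pi)+\varepsilon$.

Take a low class of size $p$ and a high class of size $p'$ in the same block. For $0<t<1$,

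$$(\lceil tp\rceil-1)/p<t\le\lceil tp'\rceil/p' .$$

So the $\lceil tp\rceil$-th position of the low class precedes the $\lceil tp'\rceil$-th position of the high class. Integrating over $t$ shows that the mean of $f^h$ on the low class is at least its mean on the high class.

Third, some convex combination of the $f^h$ is constant on every class. Let $Q$ be the orthogonal projection that subtracts class means. If $0$ were outside the convex hull of the vectors $Qf^h$, separation would give a vector $v$ with $\langle Qv,f^h\rangle<0$ for all $h$. Choose $h$ so that $h\circ\pi$ lists each class by non-increasing $Qv$. Then $Qv$ and $f^h$ are similarly ordered on each class, and $Qv$ sums to zero there. Chebyshev's sum inequality gives $\langle Qv,f^h\rangle\ge0$, a contradiction.

Let $\bar f$ be such a combination. It respects the order of the blocks, as every $f^h$ does. By the second step, it induces a ranking $\sigma_k$ that keeps the blocks in order and puts the low objects first in each block. Convexity and (6) give

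$$E(\sigma_k)\le L(\bar f)\le\kappa U_s(\sigma)+\varepsilon .$$

Finally, putting the low objects first maximizes $e^k_r$ among rearrangements within blocks. By (2),

$$e_r(\sigma)\le\sum_k\gamma_ke^k_r(\sigma_k)\le\sum_ke_r(\sigma_k).$$

Each $\omega_r$ is non-decreasing and subadditive, so $E(\sigma)\le\sum_kE(\sigma_k)\le(K-1)(\kappa U_s(\sigma)+\varepsilon)$. Let $\varepsilon\to0$. □

**Theorem 3.** *For every label vector and every concave measure,*

$$\kappa^*\le\kappa(L^{\rm iso})\le(K-1)\Big(1+(K-1)\frac\Gamma\gamma\Big)\kappa^* .$$

*For two levels, and in particular for MAP,*

$$\tau(\Gamma)\le\kappa^*\le\kappa(L^{\rm iso})\le2\tau(\Gamma)\le2\kappa^* .$$

*Proof.* Combine Lemma 2 with Theorem 1 at $s=(K-1)\Gamma$. For two levels, $\Gamma=\gamma$. □

### 3.5 Isotonic loss: optimal gaps for NDCG and MAP

To evaluate $\tau$, we examine one block at a time. Consider a block that starts at position $a$ and has $j\ge1$ high and $q\ge1$ low objects for some threshold. Let $\ell=j+q$, and for $1\le x<\ell$ put

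$$\rho_x=\min\{x,\ell-x,j,q\},\qquad d_x=\min\{xq,(\ell-x)j\}/\ell .$$

Given weights $\Delta_r\ge0$, define

$$R=\sum_x\Delta_{a-1+x}\rho_x,\qquad S=\sum_x\Delta_{a-1+x}d_x,\qquad V=\sum_x\Delta_{a-1+x}.$$

**Lemma 3.** *(1) Let $t\ge1$ and $s\ge0$. If $R\le t(S+sV)$ for all such blocks, then every $\sigma$ satisfies*

$$\sum_r\Delta_re_r(\sigma)\le t\sum_r\Delta_r\big(\delta_r(\sigma)+s\Gamma I_{\{\delta_r(\sigma)>0\}}\big).$$

*(2) Suppose that $\Delta_r$ is non-increasing, $r^4\Delta_r$ is non-decreasing, and $0<\eta\le1/4$. If $\max\{a,q\}\ge\eta\ell$, then $R\le32\eta^{-4}S$. Otherwise*

$$S\ge(1-2\sqrt\eta)\,q\min_{\sqrt\eta\,\ell\le x\le j}x\Delta_{a-1+x},$$

*and every $x$ in this range has $a\le\sqrt\eta\,x$.*

*Proof.* (1) Fix a threshold $k$ and a cut $r=a-1+x$ inside such a block. Let $b_r\ge0$ be the value of $e_r^k$ when the high objects come first in the block. In that case $\min\{x,j\}$ of the first $x$ objects are high. In any order at least $(x-q)_+$ are high, and on average $xj/\ell$ are high.

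So $e^k_r(\sigma)\le b_r+\rho_x$, while the mean of $e_r^k$ under shuffling is $b_r+d_x>0$. In particular $\delta_r(\sigma)>0$. At all other cuts, $e_r^k(\sigma)$ equals its mean. Apply the hypothesis to each block, multiply by $\gamma_k$, and sum over $k$.

(2) We have $d_x=\rho_x\max\{x,q\}/\ell$ for $x\le j$, and $d_x=\rho_x\max\{\ell-x,j\}/\ell$ for $x\ge j$. There are three cases.

- If $q\ge\eta\ell$, then $d_x\ge\eta\rho_x$ for $x\le\ell/2$. These $x$ contribute at least half of $R$, because $\rho_x=\rho_{\ell-x}$ and $\Delta$ is non-increasing. So $R\le2S/\eta$.
- If $a\ge\eta\ell$, all cuts of the block lie in $[a,2a/\eta]$, where $\Delta$ varies by a factor of at most $16\eta^{-4}$. Also $\sum_x\rho_x=jq=2\sum_xd_x$. So $R\le32\eta^{-4}S$.
- Otherwise $j>(1-\eta)\ell$, and the stated range contains at least $(1-2\sqrt\eta)\ell$ integers. On this range $d_x=xq/\ell$ and $a<\eta\ell\le\sqrt\eta\,x$. □

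**Theorem 4.** *Fix the set of available levels and the gain function. The maximum of $\kappa^*$ over label vectors of length $n$, and the maximum of $\kappa(L^{\rm iso})$, are both*

*(1) $(1+o(1))\dfrac{\ln^2n}{2\ln\ln n}$ for NDCG with the standard discount;*

*(2) $(1+o(1))\ln n$ for MAP;*

*(3) $\Theta(\min\{C,\sqrt n\})$ for NDCG@$C$, uniformly in $1\le C\le n/2$.*

*Proof.* All lower bounds use two levels. After scaling we may take $\Gamma=1$ in them, so Lemma 2 gives $\kappa^*\ge E(\sigma)/U_1(\sigma)$. In the upper bounds, $\Gamma/\gamma$ is bounded by a constant.

(1) Let $t_n=\ln^2n/(2\ln\ln n)$ and $\eta=s=1/\ln\ln n$. We have

$$\Delta_r=\int_1^2\frac{\ln2\;du}{(r+u)\ln^2(r+u)} .$$

The integrand decreases in $r$. Its product with $r^4$ increases, since $1+2/\ln2<4$. So Lemma 3(2) applies, and blocks with $\max\{a,q\}\ge\eta\ell$ have $R\le t_nS$ for large $n$.

For the other blocks, $\Delta_r\ge\ln2/((r+2)\ln^2(n+1))$, and $r+2\le(1+2\sqrt\eta)x$ on the range in Lemma 3(2). Hence, uniformly,

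$$S\ge(1-o(1))\,q\ln2/\ln^2n .$$

If $q\le st_n$, then $R\le qV\le t_nsV$. If $q>st_n$, then $\ln q\ge(2-o(1))\ln\ln n$, and $\rho_x\le\min\{x,q\}$ gives

$$R\le\sum_{i\le q}D(i)=(1+o(1))\frac{q\ln2}{\ln q}\le(1+o(1))\,t_nS .$$

Lemma 3(1) now gives $\tau(s\Gamma)\le(1+o(1))t_n$. Since $s\Gamma/\gamma\to0$, Theorem 1 proves the upper bound.

For the lower bound, take $q=\lceil\ln^2n\,\ln\ln n\rceil$ low objects, and let $\sigma$ put them first. Then $\sigma$ is a single block, $\delta_r\le rq/n$, and

$$E(\sigma)=\sum_{i\le q}\big(D(i)-D(n-q+i)\big)=(1+o(1))\frac{q\ln2}{2\ln\ln n}.$$

Since $r\Delta_r\le\ln2/\ln^2(r+1)$ and $\sum_r\Delta_r\le1$,

$$U_1(\sigma)\le1+\frac qn\sum_{r<n}r\Delta_r\le(1+o(1))\frac{q\ln2}{\ln^2n}.$$

The ratio is at least $(1-o(1))t_n$.

(2) Use the weights in (3) and $\eta=(\ln n)^{-1/5}$. They meet the conditions of Lemma 3(2), and $32\eta^{-4}=o(\ln n)$. For blocks with $\max\{a,q\}<\eta\ell$, the inequalities $x\le j\le m$ give $x\Delta_{a-1+x}\ge x^2/(a+x)^2$. Hence $S\ge(1-o(1))q$, while $R\le qV\le q(1+\ln n)$. By (3) and Lemma 3(1) with $s=0$, there is $t=(1+o(1))\ln n$ such that

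$$E(\sigma)\le\sum_r\Delta_re_r(\sigma)\le t\sum_r\Delta_r\delta_r(\sigma)\quad\text{for all }\sigma .$$

On $0\le r\le m$, the function $\delta_r=r-w_\sigma(T_r(\sigma))$ is convex and non-negative, and it vanishes at $0$. So $\Delta_r\delta_r=\delta_r/(r+1)$ is non-decreasing there. The cuts $r\le\eta m$ therefore carry at most a fraction $\eta$ of the last sum. Lemma 1 with $c_r=t\Delta_rI_{\{r>\eta m\}}/(1-\eta)$ yields

$$\Lambda(\pi)\le\frac t{1-\eta}\sum_{r>\eta m}\Delta_re_r(\pi).\tag{7}$$

If $E(\pi)\ge m/\ln n$, then simply $\Lambda(\pi)\le L^{\rm iso}(0)\le m\le E(\pi)\ln n$. Otherwise let $z=e_m(\pi)$, which is the largest deficit of $\pi$. Consecutive deficits differ by at most one, so (3) gives

$$E(\pi)\ge\frac1{4m}\sum_{r\le m}e_r(\pi)\ge\frac{z^2}{8m}.$$

Thus $z/(\eta m)\le\sqrt8\,(\ln n)^{-3/10}$. By (3), $\Delta_re_r(\pi)\le(1+o(1))\,\omega_r(e_r(\pi))$ for all $r>\eta m$. Now (7) proves the upper bound.

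For the lower bound, let $\sigma$ put $q=\lceil\ln^2n\rceil$ irrelevant objects before $m=n-q$ relevant ones. Then

$$E(\sigma)=\sum_{i\le m}\frac q{q+i}=(1-o(1))\,q\ln n,\qquad U_1(\sigma)\le\sum_r\Delta_r\Big(\frac{rq}n+1\Big)\le q+1+\ln n .$$

(3) Only cuts $r\le C$ have positive weight, and $\rho_x\le x\le C$ at these cuts. Moreover $d_x+1\ge\rho_x^2/n+1\ge\rho_x/\sqrt n$. So $R\le\min\{C,\sqrt n\}(S+V)$. Lemma 3(1) and Theorem 1 give

$$\kappa(L^{\rm iso})\le(1+\Gamma/\gamma)\min\{C,\sqrt n\}.$$

For the lower bound, let $q=\min\{\lceil C/2\rceil,\lfloor\sqrt n\rfloor\}$. Let $\sigma$ list $C-q$ high objects, then $q$ low objects, then $n-C$ high objects. Its error is at least $qD(C)$. Its last $n-C+q\ge n/2$ objects form one block. So $\delta_r=0$ for $r\le C-q$, and $\delta_r\le2q^2/n\le2$ for $r\le C$. Hence $U_1(\sigma)\le3D(C-q+1)\le6D(C)$, and $\kappa^*\ge q/6$. □

### 3.6 Summary

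Let $f$ induce $\pi$.

(1) Since $\Gamma\le G(K-1)$, for both NDCG and MAP the chain (1) holds with $\Lambda$ in the middle:

$$E(\pi)\le\Lambda(\pi)\le b\,\min\{L^p(f),\ L^l(f;y)/\ln2\}.$$

(2) The middle term is the essential loss of a convex function, and it obeys the reverse inequalities

$$\Lambda\le(1+o(1))\frac{\ln^2n}{2\ln\ln n}\,E\quad\text{(standard NDCG)},\qquad \Lambda\le(1+o(1))(\ln n)\,E\quad\text{(MAP)}.$$

No convex bound improves either leading constant.

(3) On any fixed label vector and any concave measure, no convex bound improves on the gap of $L^{\rm iso}$ by more than the constant of Theorem 3.

## 4 Discussion

Reweighting, the remedy proposed in [7] and refined in [6], cannot reach these gaps.

**Proposition 1.** *Consider standard NDCG or MAP. Attach non-negative, label-dependent weights to the terms of a pairwise loss, SLAM or ListMLE so that the result is a convex bound. Its worst-case gap is $\Omega(n)$.*

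*Proof.* For a pairwise loss, take one relevant object. Tie it with one irrelevant object and send the other scores to $-\infty$. This shows that every weight is at least the error of putting the relevant object second, which is at least one third of the largest error. The ranking that puts it last pays all $n-1$ weights. So the gap is at least $(n-1)/3$.

For SLAM, take two levels with $\Gamma=1$ and $m=\lfloor n/2\rfloor$. Give score $0$ to one relevant object $i$ and to all irrelevant objects, and score $1$ to the rest. This forces $v_i\ge D(m)-D(n)$ for NDCG and $v_i\ge1-m/n$ for MAP. Exchanging positions $m$ and $m+1$ of a perfect ranking costs at least $\min_{i\le m}v_i$, but its error is only $\Delta_m$. Both ratios are $\Omega(n)$. For NDCG this uses $D(m)-D(n)\ge(n-m)(m/n)^4\Delta_m$.

For ListMLE, take two relevant objects and $n\ge3$. The first term needs positive weight, since otherwise $y(1)$ could be placed last at arbitrarily small loss. A perfect ranking that starts with $y(2)$ then has positive essential loss, so the gap is infinite. □

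Definition 1 lets the scores that represent a ranking depend on the labels, which makes the lower bounds stronger. If the score of each position must be fixed in advance, the isotonic loss is exactly optimal for NDCG, whatever the gains. For $h=(h_1\ge\dots\ge h_n)$, let $h^\pi$ give score $h_r$ to $\pi(r)$.

**Proposition 2.** *For NDCG with any discount and any labels, the convex bound $L(f)=L^{\rm iso}(\tau(0)f)$ satisfies $L(D^\pi)\le\tau(0)E(\pi)$ for all $\pi$. If any convex bound $L'$ and any $h$ satisfy $L'(h^\pi)\le\kappa E(\pi)$ for all $\pi$, then $\kappa\ge\tau(0)$.*

*Proof.* Adding a constant to all scores leaves $L^{\rm iso}$ unchanged, so the first claim is Lemma 1 with $c_r=\tau(0)\Delta_r$. For the second, average $h^\pi$ over all shuffles $\pi$ within the blocks of a ranking $\sigma$. The average is constant on blocks and induces $\sigma$. Convexity gives $E(\sigma)\le\kappa\sum_r\Delta_r\delta_r(\sigma)=\kappa U_0(\sigma)$. □

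The maximum in Definition 3 ranges over $n!$ rankings, but it takes polynomial time for fixed $K$.

**Proposition 3.** *Let $n_k$ objects have label $k$, and let $Z=\prod_k(n_k+1)$. The value and a subgradient of $L^{\rm iso}$ can be computed with $O(Z^3)$ arithmetic operations and evaluations of the $\omega_r$.*

*Proof.* Sorting each block by increasing gain preserves $w_\sigma$ and does not decrease $E(\sigma)$. Conversely, every ordered partition with strictly decreasing mean gains, sorted in this way, has its parts as its blocks. So we may maximize over these partitions.

Among objects with equal labels, we may also assume that larger scores go to earlier blocks, since this maximizes $\langle w_\sigma,f\rangle$ without changing $E$. A partition is then a chain of count vectors in $\prod_k\{0,\dots,n_k\}$. The objective is a sum over consecutive pairs of the chain, and each summand takes $O(n)$ operations, with $n\le Z$. Dynamic programming over the last pair enforces the decreasing means in $O(Z^3)$ steps. A maximizer $\sigma$ gives the subgradient $w_\sigma-g$. □

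## 5 Conclusion and future work

We have replaced the one-sided bounds of Chen et al. by a two-sided bound that comes from a single convex loss. For fixed gain values, this loss is within a constant factor of the tightest convex bound on every label vector and every concave measure. It is asymptotically optimal in the worst case for NDCG and MAP. Several questions remain.

(1) We do not know whether the factor 2 in Theorem 3 can be reduced, or whether some explicit loss achieves a constant independent of the gains.

(2) Cascade measures such as expected reciprocal rank are not covered by our analysis.

(3) Our theorems concern the tightness of bounds. They do not assert statistical consistency or better test accuracy. An empirical study on long lists would need a faster algorithm than that of Proposition 3.
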